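# From bounded strong to strong solutions: a characterization of quadratic growth and two undecidability results

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order conditions in Pontryagin form give quadratic growth among trajectories whose control is bounded by some $R$, on a neighborhood that depends on $R$. We ask whether one can tell when this bound is superfluous. We consider the dynamics $\dot y=u$, with time-independent state constraints and initial-final constraints satisfying Robinson's qualification condition. Suppose that the running cost is autonomous, or that it is smooth, of degree at most four in the control, and quadratically coercive near both ends of the trajectory. Then the bound can be removed exactly when the running cost is quadratically coercive near the whole trajectory. For polynomial costs of degree six in the control, the question is undecidable, even when the second-order conditions hold uniformly in $R$. Strong optimality itself is undecidable already for autonomous costs of degree four in the control.

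**Keywords** Optimal control; quadratic growth; strong solutions; bounded strong solutions; Weierstrass condition; state constraints; Hilbert's tenth problem.

## 1 Introduction

Let $(\bar u,\bar y)$ be a feasible trajectory of an optimal control problem with cost $J$. Bonnans, Dupuis, and Pfeiffer [5] characterize, under technical assumptions, the following property: for each $R>\|\bar u\|_\infty$ there are $\varepsilon,\alpha>0$ such that

$$J(u,y)-J(\bar u,\bar y)\ge \alpha\big(\|u-\bar u\|_2^2+|y(0)-\bar y(0)|^2\big) \tag{1.1}$$

whenever $(u,y)$ is feasible, $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$. A strong solution in the classical sense must be compared with all nearby trajectories, whatever the size of their controls. Our question is the following: *knowing that (1.1) holds for every finite $R$, is there a criterion that tells whether it holds for $R=\infty$?*

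The difficulty caused by large controls is old. Bolza [3] showed that the strengthened conditions of Legendre, Jacobi and Weierstrass, imposed along an extremal, do not make it a strong solution. He proposed a fifth necessary condition [4], and Hahn [10] showed that a gap remains. Sufficiency theorems therefore add a hypothesis away from the trajectory, such as the Weierstrass condition on a neighborhood [11, 14], or growth and coercivity conditions [9, 17]. The no-gap theory of Milyutin and Osmolovskii [13], continued in [5], works with bounded strong solutions instead. To our knowledge, it has not been determined when a hypothesis away from the trajectory is necessary for (1.1), nor asked whether an effective criterion can exist at all.

We answer the question for the dynamics $\dot y=u$, without mixed constraints. Under a qualification condition, coercivity of the running cost $\ell$ near the trajectory removes the bound. This part is close in spirit to [9, 17], but allows constraints and needs no upper growth condition. We then show that coercivity is *necessary*: at all times if $\ell$ is autonomous, and at all interior times if $D^2_{tt}\ell\le C(1+|u|^4)$. A global counterpart, for integrands depending only on the gradient, is studied by Chen and Kristensen [8]. For polynomial data we obtain an algorithm in the autonomous case. We also obtain one up to degree five in $u$, if $\ell$ is coercive near the two ends.

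In degree six, even with coercivity near the ends, no algorithm exists. Neither the positive nor the negative instances can be enumerated, so no effectively checkable list of sufficient conditions, or of necessary conditions, is complete. For strong optimality without growth, the threshold lies between degrees three and four. These examples belong to the framework of [5] and satisfy its second-order conditions with one multiplier, uniformly in $R$. In finite dimension, by contrast, local optimality for polynomials is always decidable, and the degree affects only the complexity [2].

The reduction uses Matiyasevich's theorem [12] and the detection of integers by oscillations, an idea found in Richardson [15] and Adler [1]. The difficulty here is that a competitor obeys no differential equation. We must show that it gains nothing by following the intended oscillations only approximately, or only part of the time.

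Section 2 fixes the setting. Section 3 proves that coercivity is sufficient (Theorem 3.3), and Section 4 gives the characterization (Theorem 4.2). Section 5 encodes a Diophantine equation in a quartic form. Section 6 proves undecidability (Theorem 6.4) and treats the lower degrees (Proposition 6.6).

*Notations.* We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $\|\cdot\|_s$ for the norm of $L^s$, and $\|\cdot\|_{1,\infty}$ for that of $W^{1,\infty}$. Inequalities between vectors hold componentwise. We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$. The constant $C$ may change from line to line.

## 2 Setting

### 2.1 The optimal control problem

A trajectory is a function $y\in\mathcal Y:=W^{1,\infty}(0,T;\mathbb R^n)$, and its control is $u=\dot y$. We minimize

$$J(y):=\phi(y(0),y(T))+\int_0^T\ell(t,u(t),y(t))\,dt \tag{2.1}$$

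subject to

$$g(y(t))\le0\ \text{ for all }t,\qquad \Phi^E(y(0),y(T))=0,\qquad \Phi^I(y(0),y(T))\le0. \tag{2.2}$$

We set $K:=\{x\in\mathbb R^n:g(x)\le0\}$. We fix a feasible trajectory $\bar y$ and a bounded representative $\bar u$ of its control.

**Assumption 1.** The mappings $g,\phi,\Phi^E,\Phi^I$ are $C^1$. The function $\ell$ is measurable in $t$ and $C^1$ in $(u,y)$. Both $\ell$ and $D_{(u,y)}\ell$ are bounded on bounded sets.

**Assumption 2.** With $\Phi^E,\Phi^I$ and their derivatives evaluated at $(\bar y(0),\bar y(T))$, the mapping $D\Phi^E$ is onto, and some $\bar z\in\mathcal Y$ satisfies

$$D\Phi^E(\bar z(0),\bar z(T))=0,\quad \Phi^I+D\Phi^I(\bar z(0),\bar z(T))<0,\quad g(\bar y)+Dg(\bar y)\bar z<0\ \text{ on }[0,T].$$

This is Robinson's qualification condition. It requires neither a unique multiplier nor any structure of the contact set.

### 2.2 Quadratic growth with and without a bound

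Set $d(y)^2:=\|u-\bar u\|_2^2+|y(0)-\bar y(0)|^2$ and consider the inequality

$$J(y)-J(\bar y)\ge\alpha\,d(y)^2. \tag{2.3}$$

**Definition 2.1.** For $\|\bar u\|_\infty<R\le\infty$, let $\alpha_R\in[-\infty,\infty]$ be the supremum of the reals $\alpha$ for which there is $\varepsilon>0$ such that (2.3) holds for all feasible $y$ with $\|y-\bar y\|_\infty\le\varepsilon$ and $\|u\|_\infty\le R$.

We speak of *quadratic growth for bounded strong solutions* if $\alpha_R>0$ for all finite $R$, and of *quadratic growth for strong solutions* if $\alpha_\infty>0$. We call $\bar y$ a *strong solution* if $J(y)\ge J(\bar y)$ for all feasible $y$ sufficiently close to $\bar y$ in the uniform norm.

**Definition 2.2.** *Quadratic growth in the Pontryagin sense* holds if for each finite $R$ there are $\varepsilon,\alpha>0$ such that (2.3) holds for all feasible $y$ with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$.

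*Remark 2.3.* In [5] the integral cost is treated as an additional state, which must also stay close to its reference value. The resulting growth property follows from quadratic growth for bounded strong solutions as defined here, and it implies the property of Definition 2.2. Theorem 4.2 therefore applies to it as well.

### 2.3 The modulus of coercivity

For $\tau\in[0,T]$, let $\gamma(\tau)\in[-\infty,\infty]$ be the infimum of

$$\liminf_k\ \ell(t_k,q_k,x_k)/|q_k|^2$$

over all sequences with $t_k\to\tau$ in $[0,T]$, $x_k\to\bar y(\tau)$ in $K$, and $|q_k|\to\infty$. By compactness of $[0,T]$, we have $\gamma>0$ on $[0,T]$ iff there is $a>0$ such that

$$\ell(t,q,x)\ge a|q|^2\quad\text{whenever } t\in[0,T],\ x\in K,\ |x-\bar y(t)|\le a,\ |q|\ge1/a. \tag{2.4}$$

## 3 Removal of the bound on the control

Assumptions 1 and 2 are in force throughout this section.

### 3.1 First estimates

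**Lemma 3.1.** *There is $C$ such that for every $y\in\mathcal Y$ sufficiently close to $\bar y$ in the uniform norm, some $w\in\mathcal Y$ makes $y+w$ feasible and satisfies*

$$\|w\|_{1,\infty}\le C\big(\|g(y)^+\|_\infty+|\Phi^E(y(0),y(T))|+|\Phi^I(y(0),y(T))^+|\big).$$

*Proof.* Consider the constraints (2.2) on $y+w$, with unknown $w\in\mathcal Y$ and parameter $y\in C([0,T];\mathbb R^n)$. The constraint mapping is $C^1$, and Assumption 2 is Robinson's condition at $(w,y)=(0,\bar y)$. Near such a point, Robinson's stability theorem [7, Theorem 2.87] bounds the distance to the feasible set by a constant times the violation of the constraints. Apply it at $w=0$. $\square$

The next lemma is an integral form of the Weierstrass condition. Set $p(t):=D_u\ell(t,\bar u(t),\bar y(t))$.

**Lemma 3.2.** *Assume quadratic growth in the Pontryagin sense. For each $M>\|\bar u\|_\infty$ there is $\alpha>0$ such that, whenever $\|\bar u+v\|_\infty\le M$,*

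$$\int_0^T\big[\ell(t,\bar u+v,\bar y)-\ell(t,\bar u,\bar y)-pv\big]\,dt\ge\alpha\|v\|_2^2.$$

*Proof.* Take $\varepsilon,\alpha$ from Definition 2.2 with $R=M+1$. Fix a small $\theta>0$, let $\chi^k$ be indicator functions converging weakly* to $\theta$, and set $v^k:=(\chi^k-\theta)v/(1-\theta)$. Then

$$\|\bar u+v^k\|_\infty\le M,\qquad \|v^k\|_1\to2\theta\|v\|_1<\varepsilon,\qquad \|v^k\|_2^2\to\tfrac{\theta}{1-\theta}\|v\|_2^2.$$

The trajectories $\bar y+\int_0^\cdot v^k$ converge uniformly to $\bar y$. By Lemma 3.1, they become feasible after corrections that tend to $0$ in $\mathcal Y$. Passing to the limit in (2.3) gives

$$\int_0^T\Big[\theta\,\ell(t,\bar u+v,\bar y)+(1-\theta)\,\ell\big(t,\bar u-\tfrac{\theta}{1-\theta}v,\bar y\big)-\ell(t,\bar u,\bar y)\Big]dt\ge\alpha\theta\|v\|_2^2.$$

Divide by $\theta$ and let $\theta\to0$. $\square$

### 3.2 Result

As in the decomposition principles of [5, 6], we split the time interval according to the size of the control. Here we remove the large part instead of expanding the cost.

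**Theorem 3.3.** *Let Assumptions 1 and 2 hold. If quadratic growth holds in the Pontryagin sense and $\gamma>0$ on $[0,T]$, then $\alpha_\infty>0$.*

*Proof.* Otherwise there are feasible $y^k$, converging uniformly to $\bar y$, with

$$J(y^k)-J(\bar y)<d(y^k)^2/k. \tag{3.1}$$

Let $a$ be as in (2.4). For $M\ge\max(1/a,\|\bar u\|_\infty+1)$, set $B_k:=\{t:|u^k(t)|>M\}$ and $A_k:=[0,T]\setminus B_k$.

▷ *First step: $u^k\to\bar u$ in $L^2$.* For large $k$ we have $\ell(t,u^k,y^k)\ge a|u^k|^2-C$. By (3.1), $(u^k)$ is bounded in $L^2$, so it converges weakly to $\bar u$. Hence

$$e^k:=\ell(t,u^k,y^k)-\ell(t,\bar u,\bar y)-p(u^k-\bar u)$$

satisfies $\limsup_k\int_0^Te^k\le0$.

If $M$ is large, (2.4) gives $e^k\ge\frac a2|u^k-\bar u|^2$ on $B_k$. On $A_k$, replacing $y^k$ by $\bar y$ changes $e^k$ by $o(1)$, uniformly. Lemma 3.2, applied to $v=(u^k-\bar u)\mathbf 1_{A_k}$, then yields

$$\int_0^Te^k\ge\min(\alpha,a/2)\,\|u^k-\bar u\|_2^2-o(1),$$

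and the claim follows.

▷ *Second step: truncation.* In this step $C$ does not depend on $M$, and $k$ is large in terms of $M$. Set

$$b_k:=\int_{B_k}|u^k|^2,\qquad s_k:=\int_{B_k}|u^k-\bar u|.$$

Then $s_k\to0$, $s_k\le2b_k/M$, $s_k\le Cb_k^{1/2}$, and $|B_k|\le b_k/M^2$.

Let $\hat y^k$ start from $y^k(0)$, with control $u^k$ on $A_k$ and $\bar u$ on $B_k$. Since $\|\hat y^k-y^k\|_\infty\le s_k$, Lemma 3.1 provides a feasible $\tilde y^k$ with $\|\tilde y^k-\hat y^k\|_{1,\infty}\le Cs_k$. The difference $\ell(t,\tilde u^k,\tilde y^k)-\ell(t,u^k,y^k)$ is at most

- $C-a|u^k|^2$ on $B_k$;
- $Cs_k$ on the part of $A_k$ where $|u^k-\bar u|\le1$;
- $C_Ms_k$ on the rest of $A_k$, with $C_M$ depending on $M$.

The measure of the last set tends to $0$ by the first step, and the term $\phi$ changes by at most $Cs_k$. Thus $J(\tilde y^k)\le J(y^k)-(a-C/M)b_k$. We now fix $M$ so that $C/M\le a/2$.

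▷ *Third step: contradiction.* We have $\|\tilde u^k\|_\infty\le M+1$ and $\|\tilde u^k-\bar u\|_1+\|\tilde y^k-\bar y\|_\infty\to0$. So for some $\alpha>0$ and all large $k$,

$$J(y^k)-J(\bar y)\ge\alpha\,d(\tilde y^k)^2+\tfrac a2b_k.$$

Since $d(y^k)\le d(\tilde y^k)+Cb_k^{1/2}$, this contradicts (3.1). $\square$

## 4 Characterization of quadratic growth for strong solutions

The converse requires some regularity in time.

**Assumption 3.** There is $C_0\ge0$ such that $t\mapsto\ell(t,q,x)-C_0(1+|q|^4)t^2$ is concave on $[0,T]$, for all $q\in\mathbb R^n$ and all $x$ in a neighborhood of $\bar y([0,T])$.

This holds if $\ell$ is autonomous, whatever its growth. It also holds if $\ell$ is a polynomial of degree at most four in $q$ with $C^2$ coefficients.

The exponent four has the following role. A lack of coercivity at speed $S$ then persists for a time of order $1/S$. A sawtooth that returns at unit speed spends a fraction of order $1/S$ of this time at speed $S$. It therefore accumulates an amount of $\int|u|^2$ of order one, while the cost of reaching the relevant point tends to zero.

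**Theorem 4.1.** *Let Assumptions 1–3 hold. Then $\alpha_\infty\le\gamma(\tau)$ for all $\tau\in(0,T)$. If $\ell$ is autonomous, the inequality also holds for $\tau=0$ and $\tau=T$.*

*Proof.* Let $\tau\in(0,T)$ and suppose that $\gamma(\tau)<a<\alpha<\alpha_\infty$. There are $t_k\to\tau$, $x_k\to\bar y(\tau)$ in $K$, and $q_k$ with $S_k:=|q_k|\to\infty$, such that

$$\ell(t_k,q_k,x_k)<aS_k^2. \tag{4.1}$$

▷ *First step: geometry of $K$.* Let $\zeta:=\bar z(\tau)$. For each $i$ with $g_i(\bar y(\tau))=0$, the function $Dg_i(x)\zeta$ is bounded above by a negative constant near $\bar y(\tau)$. So $g(x+s\zeta)<0$ for $x\in K$ near $\bar y(\tau)$ and small $s>0$. Since (4.1) is strict, we may assume that $g(x_k)<0$.

Moreover, let $x,x'\in K$ be near $\bar y(\tau)$, and let $s=C|x-x'|$ with $C$ a large constant. Then the broken line with vertices $x$, $x+s\zeta$, $x'+s\zeta$, $x'$ lies in $K$. Its length is $O(|x-x'|)$.

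▷ *Second step: a sawtooth.* Choose $c>0$ with $a':=a+C_0c^2<\alpha$. Set $\delta_k:=c/S_k$ and $I_k:=[t_k-\delta_k,t_k+\delta_k]$. By Assumption 3 and Jensen's inequality, for large $k$,

$$\frac1{2\delta_k}\int_{I_k}\ell(t,q_k,x_k)\,dt\le aS_k^2+\tfrac13C_0(1+S_k^4)\delta_k^2\le a'S_k^2.$$

Divide $I_k$ into equal subintervals. On each one, leave $x_k$ with velocity $q_k$ during a fraction $\theta_k:=1/(1+S_k)$ of the time, and come back with velocity $-q_k/S_k$. As the number of subintervals grows, this path converges uniformly to $x_k$, and its cost converges to

$$\int_{I_k}\big[\theta_k\ell(t,q_k,x_k)+(1-\theta_k)\ell(t,-q_k/S_k,x_k)\big]dt\le2\delta_k\theta_kS_k^2\,a'+O(\delta_k).$$

Note that $2\delta_k\theta_kS_k^2\to2c$. With enough subintervals, we thus obtain a path $y^k$ on $I_k$ that lies in $K$, stays within $1/k$ of $x_k$, and satisfies

$$\int_{I_k}\ell(t,u^k,y^k)\le2ca'+o(1),\qquad\int_{I_k}|u^k|^2\to2c,\qquad\int_{I_k}|u^k|\le4\delta_k.$$

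▷ *Third step: contradiction.* Set $r_k:=\delta_k+|t_k-\tau|+|x_k-\bar y(\tau)|$. On the two intervals of length $r_k$ adjacent to $I_k$, join $x_k$ to $\bar y$ inside $K$. By the first step, the speed can be bounded independently of $k$. Elsewhere set $y^k=\bar y$.

Then $y^k$ is feasible and converges uniformly to $\bar y$, while

$$J(y^k)-J(\bar y)\le2ca'+o(1),\qquad d(y^k)^2\to2c.$$

This contradicts $a'<\alpha<\alpha_\infty$.

If $\ell$ is autonomous, the choice of $t_k$ in (4.1) is free. For $\tau=0$, take $r_k:=\delta_k+|x_k-\bar y(0)|$ and $t_k:=r_k+\delta_k$, and use the same construction. The case $\tau=T$ is symmetric. $\square$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. Suppose that $\ell$ is autonomous, or that Assumption 3 holds and $\gamma(0),\gamma(T)>0$. The following are equivalent:*

1. *quadratic growth holds for strong solutions;*
2. *quadratic growth holds for bounded strong solutions, and $\gamma>0$ on $[0,T]$;*
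3. *quadratic growth holds in the Pontryagin sense, and $\gamma>0$ on $[0,T]$.*

*In the autonomous case, moreover,*

$$\alpha_\infty=\min\Big(\inf_{R<\infty}\alpha_R,\ \inf_{[0,T]}\gamma\Big). \tag{4.2}$$

*Proof.* Theorem 4.1 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 3.3 gives $3\Rightarrow1$.

In (4.2), the inequality $\le$ follows from the definitions and Theorem 4.1. Conversely, let $a$ be a real number below the right-hand side. The cost $J-a\,d^2$ has the form (2.1) and satisfies Assumption 1. Its growth constants are $\alpha_R-a$ and its modulus of coercivity is $\gamma-a$. Theorem 3.3 gives $\alpha_\infty-a>0$. $\square$

*Example 4.3.* For time-dependent quartic costs, coercivity at an end point is not necessary. Take $n=T=1$, $y(0)=y(1)=0$, $\bar y=0$, $\phi=0$, and

$$\ell=u^2\big(1-4y^2u+(y^4+t)u^2\big).$$

The choice $t=0$, $y^2u=2$ shows that $\gamma(0)\le-3$. If $\ell<\frac12u^2$, then $\frac18<y^2u<4$ and $tu^2<4$. Hence $t<256y^4$ and $\ell-\frac12u^2\ge-64y^{-4}$. It follows that $\ell\ge\frac12u^2-Cy^4/t^2$ for all $t>0$. Hardy's inequality $\int y^2/t^2\le4\int u^2$ then gives $\alpha_\infty\ge\frac12$.

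## 5 Encoding of a Diophantine equation

In degree six, a lack of coercivity at speed $S$ may last only for a time $S^{-2}$. To profit from it, a trajectory may have to return at high speed too, and so travel along loops. We construct a quartic form that vanishes along small loops associated with the integer zeros of a given polynomial.

### 5.1 Notations and exact motions

Fix $P\in\mathbb Z[k_1,\dots,k_r]$ of degree at most $D$, where $D\ge1$. From now on, constants may depend on $P$ and $D$. We use two groups of variables, each in $\mathbb R^{3r+4}$:

$$\xi=(\rho,b,x_1,\dots,x_r,w_0,\dots,w_r),\qquad\eta=(\omega,a_0,\dots,a_r,e_0,\dots,e_r).$$

The $w_j$ and $a_j$ are complex, and the other variables are real. A *motion* is a pair consisting of a Lipschitz function $\xi(t)$ and a bounded measurable function $\eta(t)$. We set

$$V:=(\dot\xi,\eta),\qquad x_0:=\rho,\qquad h:=\rho^{2D+4},\qquad\kappa:=6r+8,$$

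and $\tilde P(\xi):=\rho^DP(x_1/\rho,\dots,x_r/\rho)$, which is a polynomial. Define

$$\begin{aligned}Q(V,\xi):={}&\big(\tilde P(\xi)^2+(bx_1-\rho)^2\big)|V|^4+\big(|V|^2-\kappa\omega^2\big)^2+\big(|a_0|^2-\omega^2\big)^2\\&+|V|^2\sum_{j=0}^r\big(|h^8a_j-\omega w_j|^2+|\dot w_j-ix_ja_j|^2\big)\\&+\sum_{j=1}^r\big(\rho^2|a_j-\omega|^2+e_j^2-|a_0-\omega|^2\big)^2.\end{aligned} \tag{5.1}$$

This is a nonnegative polynomial with integer coefficients, homogeneous of degree four in $V$.

When $Q$ vanishes, the second line makes $w_j$ rotate with a frequency proportional to $x_j$. The third line forces every $w_j$ to have phase zero whenever $w_0$ does, so that the ratios $x_j/\rho$ are integers. The first term makes these ratios a zero of $P$ with first component $1/b$. The variables $a_j$ copy the rescaled positions $w_j/h^8$, which lets us constrain very small loops without raising the degree in $V$.

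**Lemma 5.1.** *Let $m\in\mathbb Z^r$ satisfy $P(m)=0$ and $m_1\ne0$. Set $\beta:=1/|m_1|$ and $\rho:=|m|^{-2}$, and let $S>0$. There is a motion on $\mathbb R$ with this constant value of $\rho$, periodic with period $\Pi:=2\pi h^8/(\rho S)$, along which*

$$Q=0,\qquad\omega=S,\qquad|V|^2=\kappa S^2,\qquad|\xi|\le C\beta.$$

*Proof.* Take $b=1/m_1$, $x_j=\rho m_j$ for $j\ge1$, and $\omega=S$. For $j\ge0$ set

$$W_j:=\exp(ix_jSt/h^8),\qquad w_j:=h^8W_j,\qquad a_j:=SW_j.$$

For $j\ge1$ we have $W_j=W_0^{m_j}$, so $\rho|W_j-1|\le|W_0-1|$. We can therefore choose $e_j\in[0,2S]$ to cancel the last line of (5.1). The components of $V$ other than $e_0$ contribute at most $(6r+3)S^2$ to $|V|^2$, and we choose $e_0\ge0$ so that $|V|^2=\kappa S^2$. All the other terms of (5.1) vanish, and each component of $\xi$ has modulus at most $\beta$. $\square$

### 5.2 Result

We call $(V,\xi)$ *aligned* if

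$$\omega>0\quad\text{and}\quad Q(V,\xi)\le h^{20}|V|^4. \tag{5.2}$$

For small $\xi$, the second term of (5.1) shows that an aligned pair satisfies

$$\omega^2\le|V|^2\le2\kappa\omega^2. \tag{5.3}$$

Given a motion, $G$ denotes the set of times at which $\xi$ is differentiable and $(V,\xi)$ is aligned. This set is merely measurable. The next lemma says that, without a suitable zero of $P$, a motion cannot complete two turns unless it moves by a definite amount outside $G$.

**Lemma 5.2.** *The following holds for all small $\varepsilon>0$. Consider a motion on $I=[s,s']$ with $|\xi|\le\varepsilon$ and $\hat\rho:=|\rho(s)|>0$, and set $\hat h:=h(s)$. Suppose that $P$ has no integer zero $m$ with $|m_1|\ge1/(3\varepsilon)$ and $|m|\le1/\hat\rho$. If*

$$\int_{I\setminus G}|V|\,dt\le\hat h^9, \tag{5.4}$$

*then*

$$\int_{I\cap G}\omega\,dt<4\pi\hat h^8/\hat\rho\qquad\text{and}\qquad|\xi(t)-\xi(s)|\le\hat h^7\ \text{ on }I. \tag{5.5}$$

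*In particular, $|\rho|/\hat\rho$ and $h/\hat h$ are $1+O(\hat h^6)$ on $I$.*

*Proof.* Set $\theta(t):=\hat h^{-8}\int_{[s,t]\cap G}\omega$. As long as $\theta(t)\le4\pi/\hat\rho$, (5.3) and (5.4) give

$$|\xi(t)-\xi(s)|\le\hat h^9+C\hat h^8/\hat\rho\le\hat h^7.$$

It is thus enough to show that $\theta$ does not reach $4\pi/\hat\rho$. Suppose that it does, and shorten $I$ so that $\theta(s')=4\pi/\hat\rho$. The last estimate then holds on $I$, and $h=\hat h(1+O(\hat h^6))$ there. Set $\hat x_j:=x_j(s)$ and $W_j:=w_j/\hat h^8$.

▷ *First step: the $W_j$ rotate.* On $G$, each term of (5.1) is at most $h^{20}|V|^4$. With (5.3), the terms $|h^8a_j-\omega w_j|^2$ give $W_j=a_j/\omega+O(\hat h^2)=O(1)$. The other terms then give, on $G$,

$$\dot w_j=\omega\big(i\hat x_jW_j+O(\hat h^2)\big),\qquad|W_0|=1+O(\hat h^2), \tag{5.6}$$

$$\hat\rho\,|W_j-1|\le|W_0-1|+O(\hat h^2)\qquad(1\le j\le r). \tag{5.7}$$

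Since $I\cap G$ is not empty, we also have

$$\tilde P(\xi(s))=O(\hat h^7),\qquad b(s)\hat x_1-\hat x_0=O(\hat h^7). \tag{5.8}$$

The derivative of $e^{-i\hat x_j\theta}W_j$ has modulus at most $C\hat h^2\dot\theta$ almost everywhere on $G$, and at most $|V|/\hat h^8$ almost everywhere outside $G$. The total variation of this function is therefore at most $C\hat h^2/\hat\rho+\hat h=O(\hat h)$. With $c_j:=W_j(s)$, we obtain

$$W_j(t)=c_je^{i\hat x_j\theta(t)}+O(\hat h)\quad\text{on }I. \tag{5.9}$$

By (5.6), $|c_0|=1+O(\hat h)$.

▷ *Second step: the frequency ratios are almost integers.* Choose $\theta_1\in[0,2\pi/\hat\rho]$ such that $c_0e^{i\hat x_0\theta_1}$ is real and positive, and set $\theta_2:=\theta_1+2\pi/\hat\rho$. The function $\theta$ is continuous, nondecreasing, and constant on intervals disjoint from $G$. So $\theta(I\cap G)$ is dense in $[0,4\pi/\hat\rho]$, and we can pick $t_1,t_2\in I\cap G$ with $|\theta(t_l)-\theta_l|\le\hat h$.

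By (5.9), $W_0(t_l)=1+O(\hat h)$. Then (5.7) and (5.9) give

$$c_je^{i\hat x_j\theta_l}=1+O(\hat h/\hat\rho),\qquad l=1,2.$$

Taking the quotient, we find $\exp(2\pi i\hat x_j/\hat\rho)=1+O(\hat h/\hat\rho)$. Hence $k:=(\hat x_1,\dots,\hat x_r)/\hat x_0$ satisfies $|k-m|=O(\hat h/\hat\rho)$ for some $m\in\mathbb Z^r$.

▷ *Third step: contradiction.* Since $|k|\le\varepsilon/\hat\rho$, both $k$ and $m$ lie in the ball of radius $1/\hat\rho$, on which $|\nabla P|\le C\hat\rho^{1-D}$. By (5.8),

$$|P(m)|\le\hat\rho^{-D}|\tilde P(\xi(s))|+C\hat\rho^{1-D}|k-m|\le C\hat\rho^{-D}\hat h<1.$$

As $P(m)$ is an integer, it is zero. Finally, (5.8) gives $b(s)k_1=1+O(\hat h^6)$. Since $|b(s)|\le\varepsilon$, we get $|k_1|\ge1/(2\varepsilon)$ and $|m_1|\ge1/(3\varepsilon)$. Such a zero was excluded. $\square$

## 6 Undecidability

We call *polynomial problem* the minimization of $\int_{-1}^1\ell(t,u,y)\,dt$ subject only to $y(-1)=y(1)=0$, where $\ell$ is a polynomial with integer coefficients. The reference trajectory is $\bar y=0$. Up to a shift of time, this is a problem of Section 2 satisfying Assumptions 1 and 2. Its *degree* is the degree of $\ell$ in $u$.

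### 6.1 Two running costs

For the first cost, the state is $y=(\xi,z)$ with $z\in\mathbb R^{3r+4}$. We set $\eta:=\dot z$, so that $V=u$, and define

$$\ell_6:=|u|^2\Big(1-2h^6\omega+|u|^2(h^6\omega-1)^2+t^2|u|^4+Q(u,\xi)\Big). \tag{6.1}$$

For the second, the state is $y=(\xi,c,z)$ with $c\in\mathbb C$ and $z\in\mathbb C^{3r+4}$. The real components of $\eta$ are now $\eta_l:=\langle c,\dot z_l\rangle$. Thus $V$ is linear in $u$, and $|V|\le|u|$ when $|c|\le1$. We define

$$\ell_4:=|u|^2(h^{12}\omega-1)^2+Q(V,\xi)+\rho^2-h^2\omega. \tag{6.2}$$

The first problem has degree six. The second has degree four and is autonomous. In both, $J(0)=0$.

**Lemma 6.1.** *For every $P$, both costs satisfy $\ell(t,u,0)\ge|u|^2$ for all $u$, and $\alpha_R\ge\frac12$ for all finite $R$. For $\ell_6$, we have $\gamma(\tau)=+\infty$ for all $\tau\ne0$.*

*Proof.* The first claim follows by setting $y=0$. If $|u|\le R$ and $|y|$ is small in terms of $R$, then

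$$\ell_6\ge(1-2h^6R)|u|^2\ge\tfrac12|u|^2,\qquad\ell_4\ge\tfrac34|u|^2+\rho^2-h^2|u|\ge\tfrac12|u|^2.$$

Finally, for $|u|\ge1$,

$$\ell_6\ge|u|^2\big((h^6\omega-2)^2-2+t^2|u|^4+Q\big), \tag{6.3}$$

which gives the last claim. $\square$

The Taylor polynomials of order two of these costs at $(u,y)=0$ are $|u|^2$ and $|u|^2+\rho^2$. So the costate of $y$ vanishes, the second variation is coercive, and the Hamiltonian has quadratic growth on the whole control space. The two second-order conditions of [5, Theorem 5.3] thus hold with a multiplier and constants independent of $R$.

**Proposition 6.2.** *Consider the cost $\ell_6$.*

(i) *Let $\varepsilon>0$ be small enough, and let $y$ be feasible with $\|y\|_\infty\le\varepsilon$. If $P$ has no integer zero $m$ with $|m_1|\ge1/(3\varepsilon)$ and $|m|\le\|u\|_\infty$, then $J(y)\ge\frac14\|u\|_2^2$.*

(ii) *If the first components of the integer zeros of $P$ are unbounded, then $0$ is not a strong solution.*

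*Proof.* (i) Set $E:=\ell_6-\frac12|u|^2$.

▷ *First step: pointwise estimates.* Suppose that $E<0$. Then $h^6\omega>\frac14$, so $|u|>h^{-6}/4\ge1$. By (6.3), we have $h^6\omega<4$, $t^2|u|^4<4$, and $E\ge-\frac52|u|^2$. Consequently $E\ge0$ almost everywhere outside the compact set

$$Z:=\{t:\ 4h(t)^6\|u\|_\infty\ge1,\ |t|\le32h(t)^{12}\}.$$

With (5.3), the same bounds show that for $h>0$,

$$E\ge-Ch^{-6}\omega\quad\text{at aligned pairs.} \tag{6.4}$$

We claim that for $h>0$,

$$E\ge h^{-8}|u|-h^{-11}\quad\text{at all other pairs.} \tag{6.5}$$

If $h^6\omega\le\frac12$, Young's inequality gives

$$E\ge\tfrac14|u|^4-\tfrac12|u|^2\ge\tfrac18|u|^4-\tfrac12\ge h^{-8}|u|-Ch^{-32/3},$$

and (6.5) follows because $h$ is small. If $h^6\omega>\frac12$ and the pair is not aligned, then $|u|>h^{-6}/2$ and $Q>h^{20}|u|^4>h^{-4}/16$. In this case (6.3) gives $E\ge|u|^2(h^{-4}/16-\frac52)\ge h^{-8}|u|$.

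▷ *Second step: estimate on one interval.* Let $s\in Z$, and define $\hat\rho,\hat h$ as in Lemma 5.2. Let $s'>s$ be the first time at which

$$\int_{[s,s']\setminus G}|u|\,dt=\hat h^9\qquad\text{or}\qquad s'-s=\hat h^{12}.$$

On $I:=[s,s']$ we have $|t|\le33\hat h^{12}<1$. Since $1/\hat\rho\le\hat h^{-6}/4\le\|u\|_\infty$, Lemma 5.2 applies. With (6.4) and (6.5), it gives

$$\int_IE\ge-C\hat h^2/\hat\rho+\tfrac12\hat h^{-8}\int_{I\setminus G}|u|-2\hat h^{-11}|I|.$$

For small $\varepsilon$, the first term is at least $-\hat h/2$. In the first alternative defining $s'$, the second term equals $\hat h/2$. In the other, $\hat h=\hat h^{-11}|I|$. In both cases,

$$\int_IE\ge-3\hat h^{-11}|I|\ge-C\hat h^{1/2}\int_I|t|^{-23/24}dt. \tag{6.6}$$

▷ *Third step: summation.* If $Z$ is empty, there is nothing to prove. Otherwise start with $s=\min Z$, and begin each new interval at the first point of $Z$ that is not before the end of the previous one. The lengths of these intervals have a positive lower bound, since

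$$|I|\ge\min\big(\hat h^{12},\hat h^9/\|u\|_\infty\big),\qquad\hat h^6\ge1/(4\|u\|_\infty).$$

So finitely many of them, with disjoint interiors, cover $Z$. Moreover $\hat h^{1/2}\le\|\rho\|_\infty^3\le2\varepsilon\|u\|_2^2$, because $\rho(-1)=0$. Summing (6.6), we obtain $\int_{-1}^1E\ge-C\varepsilon\|u\|_2^2$, which proves (i).

(ii) Take a zero $m$ with $\beta=1/|m_1|$ small. Follow the motion of Lemma 5.1 with $S=h^{-6}$ for $|t|\le\beta h^{12}$, and let $z(0)=0$. On this interval $|y|=O(\beta)$ and

$$\ell_6=\kappa S^2(-1+\kappa^2t^2S^4)\le-\kappa S^2/2,$$

so its contribution to $J$ is at most $-\kappa\beta$. Extend $y$ by two affine pieces that vanish at $\pm1$. Their speed is $O(\beta)$ and their cost is $O(\beta^2)$. Thus $J(y)<0$ for small $\beta$, while $\|y\|_\infty=O(\beta)$. $\square$

**Proposition 6.3.** *For the cost $\ell_4$, the trajectory $0$ is a strong solution iff the first components of the integer zeros of $P$ are bounded.*

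*Proof.* Suppose that they are bounded. Take $\varepsilon$ small, in particular so that no zero has $|m_1|\ge1/(3\varepsilon)$. Let $y$ be feasible with $\|y\|_\infty\le\varepsilon$.

We always have $\ell_4\ge-h^2\omega$. If $h^{12}\omega\le\frac12$, the first term of (6.2) is at least $|V|^2/4$. If $h^{12}\omega>\frac12$ and the pair is not aligned, then $Q>h^{20}|V|^4\ge|V|^2/4$. In both of these cases,

$$\ell_4\ge\tfrac14|V|^2+\rho^2-h^2|V|\ge\tfrac12|\rho||V|.$$

In particular, $\ell_4\ge0$ almost everywhere outside the compact set $Z:=\{t:2h(t)^{12}\|u\|_\infty\ge1\}$.

For $s\in Z$, let $s'$ be the first time at which $\int_{[s,s']\setminus G}|V|=\hat h^9$. This time exists: otherwise Lemma 5.2 on $[s,1]$ would give $\hat\rho=|\rho(1)-\rho(s)|\le\hat h^7$. The same lemma on $[s,s']$ gives

$$\int_s^{s'}\ell_4\ge-C\hat h^{10}/\hat\rho+\tfrac14\hat\rho\,\hat h^9\ge0.$$

As before, finitely many such intervals with disjoint interiors cover $Z$. Hence $J(y)\ge0$.

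Conversely, take a zero with $\beta=1/|m_1|$ small, and the motion of Lemma 5.1 with $S=h^{-12}$. Set

$$c(t):=\rho e^{i\pi t/\Pi},\qquad\dot z_l:=c\,\eta_l/\rho^2,\qquad z(0):=0,$$

so that $\langle c,\dot z_l\rangle=\eta_l$. Since $\dot z(t+\Pi)=-\dot z(t)$, the function $z$ is $2\Pi$-periodic, and $|z|\le C\Pi S/\rho=O(\beta)$.

Follow this trajectory for $|t|\le\beta h^{10}$. There $\ell_4=\rho^2-h^{-10}$, which contributes at most $-\beta$ to $J$. Affine extensions vanishing at $\pm1$ cost $O(\beta^2)$. So $J(y)<0$ for small $\beta$, while $\|y\|_\infty=O(\beta)$. $\square$

The competitors built in these two proofs satisfy $\int|\ell|=O(\beta)$. The conclusions are therefore unchanged if the integral cost is treated as a state, as in [5].

### 6.2 Result

We use two classical facts. First, by the Davis–Putnam–Robinson–Matiyasevich theorem [12] and the four-square theorem, every recursively enumerable subset of $\mathbb N^j$ is the projection onto the first $j$ coordinates of the set of integer zeros of an integer polynomial. Second, let $(\mathcal W_\nu)_{\nu\in\mathbb N}$ be the standard list of the recursively enumerable subsets of $\mathbb N$. The set

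$$\mathrm{Fin}:=\{\nu:\mathcal W_\nu\text{ is finite}\}$$

is $\Sigma^0_2$-complete [16, Chapter IV]. In particular, neither it nor its complement is recursively enumerable.

**Theorem 6.4.** *There are two families of polynomial problems indexed by $\nu\in\mathbb N$, each in a fixed dimension and with coefficients polynomial in $\nu$, such that $\alpha_R\ge\frac12$ for all $\nu$ and all finite $R$, and the following hold.*

1. *The first family has degree six and satisfies $\gamma(\pm1)=+\infty$. If $\nu\in\mathrm{Fin}$, then $\alpha_\infty\ge\frac14$. Otherwise $0$ is not a strong solution.*
2. *The second family has degree four and is autonomous. The trajectory $0$ is a strong solution iff $\nu\in\mathrm{Fin}$.*

*Thus quadratic growth for strong solutions in the first family, and strong optimality in either family, are undecidable. In each case, neither the positive nor the negative instances are recursively enumerable.*

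*Proof.* The set $\{(\nu,j):j\in\mathcal W_\nu\}$ is recursively enumerable. So there is an integer polynomial $U(\nu,k_1,\dots,k_r)$ such that $\mathcal W_\nu$ is the set of first components of the integer zeros of $U(\nu,\cdot)$. Take $P=U(\nu,\cdot)$ and $D=\deg U$ in (6.1) and (6.2). Then apply Lemma 6.1 and Propositions 6.2 and 6.3. $\square$

The controls that reveal nonoptimality can also be larger than any prescribed computable function of the inverse distance.

**Corollary 6.5.** *Let $\psi:\mathbb N\to\mathbb N$ be computable and nondecreasing. There is a polynomial problem of degree six, with $\alpha_R\ge\frac12$ for all finite $R$, for which $0$ is not a strong solution, but for all large $j$, every feasible $y$ with $\|y\|_\infty\le1/j$ and $J(y)<J(0)$ satisfies $\|u\|_\infty\ge\psi(j)$.*

*Proof.* Choose $P$ whose integer zeros project onto $\{(j,\psi(3j)):j\in\mathbb N\}$. By Proposition 6.2(ii), $0$ is not a strong solution. By Proposition 6.2(i), a trajectory as in the statement yields a zero with $m_1\ge j/3$ and $\|u\|_\infty\ge|m|\ge\psi(3m_1)\ge\psi(j)$. $\square$

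Finally, the degrees in Theorem 6.4 cannot be lowered.

**Proposition 6.6.** *Consider polynomial problems for which quadratic growth for bounded strong solutions holds.*

1. *Quadratic growth for strong solutions is decidable among the autonomous problems, and among those of degree at most five with $\gamma(\pm1)>0$.*
2. *In degree at most three, $0$ is a strong solution iff the cubic part of $\ell$ in $u$ vanishes identically. In that case $\alpha_\infty>0$.*

*Proof.* 1. Suppose that the degree is at most five and $\gamma(\pm1)>0$. Then $\ell\ge0$ for large $|u|$ and for all $(t,y)$ in some nonempty open set. The part of degree five is odd in $u$, so it vanishes on this set, hence identically. Thus Assumption 3 holds. In both classes, Theorem 4.2 reduces the question to the existence of $a>0$ satisfying (2.4). This is a first-order sentence over the reals, which is decidable by Tarski's theorem [18].

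2\. Suppose that the cubic part $\ell^{(3)}$ is not zero. Then there are arbitrarily small $x$ for which $\int_I\ell^{(3)}(t,q,x)\,dt<0$, for some unit vector $q$ and some compact interval $I\subset(-1,1)$. As in Theorem 4.1, consider fine sawtooth paths around $x$ on $I$, with velocities $Sq$ and $-q$. Their costs approach

$$\frac1{1+S}\int_I\ell(t,Sq,x)\,dt+O(1),$$

which tends to $-\infty$ as $S\to\infty$. Joining $x$ to $0$ by affine pieces has a cost independent of $S$. So $0$ is not a strong solution.

If $\ell^{(3)}=0$, Lemma 3.2 and continuity show that the quadratic part of $\ell$ in $u$ is uniformly positive definite for $t\in[-1,1]$ and $y$ near $0$. Hence $\gamma>0$, and Theorem 3.3 gives $\alpha_\infty>0$. $\square$

We have not settled the case of time-dependent quartic costs that fail to be coercive at an end point, as in Example 4.3. Nor do we know the smallest dimensions in which Theorem 6.4 holds.
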